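# THE COST OF TIES IN CONVEXITY WITH RESPECT TO min-TYPE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A function on $\mathbb R^n$ is $\mathcal H_k$-convex if it is an upper envelope of functions of the form "minimum of $k$ linear functions plus a constant". It is $\mathcal H_k^0$-convex if its value at each point is obtained from those minorants whose $k$ linear pieces all tie at that point. We ask how many additional pieces the ties require. Let $f$ be $\mathcal H_k$-convex and convex on every line through the origin, the latter being a necessary condition. We prove that $k$ tied pieces suffice if $f$ has a subgradient at the origin, that $2k-1$ suffice if $f$ is globally Lipschitz or has a bounded domain containing the origin, and that $3k-2$ suffice if $f$ has an arbitrary bounded domain. The numbers $2k-1$ and $3k-2$ are attained as soon as they do not exceed $n$. Continuity alone gives no bound independent of the dimension: for each $n\ge3$ there is a continuous positively homogeneous $\mathcal H_2$-convex function on $\mathbb R^n$ which needs exactly $n$ tied pieces.

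**Key words:** *abstract convexity,* min-*type functions, convex-along-lines functions, $\mathcal H_k^0$-convexity*

**Mathematics Subject Classification:** *49J52, 52A01, 26B25*

## 1 Introduction

In abstract convex analysis the affine minorants of a convex function are replaced by minorants from another family; see the monographs of Pallaschke, Rolewicz [7], Singer [13] and Rubinov [9]. A basic example is the family $\mathcal H_k$ of minima of $k$ linear functions on $\mathbb R^n$, shifted by constants. The case $k=1$ is ordinary convexity, and the case $k\ge n+1$ is treated in [9]. Further results on min-type functions are due to Rubinov and Shveidel [10], [11], [12].

The intermediate values of $k$ are harder. For $k=n$, Crespi, Ginchev, Rocca and Rubinov [1], [2] added the requirement that all linear pieces of the minorant take the same value at the point under consideration. Ginchev [5], [6] studied this requirement for general $k$. In [6] he characterized the resulting property, called $\mathcal H_k^0$-convexity, and proposed it as a means of investigating $\mathcal H_k$-convexity. He also showed that the two properties differ.

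This paper asks how much they differ. *If $f$ is $\mathcal H_k$-convex, for which $m$ must it be $\mathcal H_m^0$-convex?* One has to assume that $f$ is convex on the lines through the origin, since otherwise no $m$ works. Under this assumption, $m=n$ is known to work for globally calm positively homogeneous functions [1], and for lower semicontinuous functions with bounded domain [6, Theorem 4.6]. These results make no use of $k$, and we know of no earlier estimate of $m$ in terms of $k$.

Our main result, Theorem 3.1 in Section 3, gives estimates which do not involve the dimension. One can take $m=k$ if $f$ has a subgradient at the origin, $m=2k-1$ if $f$ is globally Lipschitz or has a bounded domain containing the origin, and $m=3k-2$ for any bounded domain. The proof merges several minorants into one tied minorant in such a way that their numbers of pieces add rather than multiply.

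Section 4 shows that the estimates are exact. For $2\le k\le n$, Theorem 4.3 determines all possible least values of $m$ in the Lipschitz and bounded-domain classes. In particular the worst case changes from $2k-1$ to $3k-2$ when the origin is allowed to lie outside the domain. Theorem 4.4 shows that for merely continuous functions the bound $m=n$ can be attained already when $k=2$. Section 5 contains comments.

## 2 Preliminaries

We use the notation of [6]. Put $\mathbb R_{+\infty}=\mathbb R\cup\{+\infty\}$. The class $\mathcal H_k$ consists of the functions

$$h(x)=\gamma+\min_{1\le i\le k}\langle l^i,x\rangle,\qquad \gamma\in\mathbb R,\quad l^1,\dots,l^k\in\mathbb R^n .$$

The class $\mathcal H_k^0(x^0)$ consists of those having such a representation with $\langle l^1,x^0\rangle=\dots=\langle l^k,x^0\rangle$. Both classes increase with $k$, and $\mathcal H_k^0(0)=\mathcal H_k$.

For $f:\mathbb R^n\to\mathbb R_{+\infty}$ and a class $H$ write $\operatorname{supp}(f,H)=\{h\in H\mid h\le f\}$. The function $f$ is $\mathcal H_k$-convex if it is the pointwise supremum of $\operatorname{supp}(f,\mathcal H_k)$. It is $\mathcal H_k^0$-convex at $x^0$ if

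$$f(x^0)=\sup\{h(x^0)\mid h\in\operatorname{supp}(f,\mathcal H_k^0(x^0))\},$$

and $\mathcal H_k^0$-convex if this holds at every $x^0$. We put

$$\kappa(f)=\min\{k\mid f\text{ is }\mathcal H_k\text{-convex}\},\qquad \kappa^0(f)=\min\{k\mid f\text{ is }\mathcal H_k^0\text{-convex}\},$$

where $\min\emptyset=+\infty$. Clearly $\kappa(f)\le\kappa^0(f)$, with equality if $\kappa(f)=1$.

The function $f$ is *convex-along-lines* (CAL) if $t\mapsto f(tx)$ is convex on $\mathbb R$ for every $x$. For a finite positively homogeneous (PH) function this means that $f(x)+f(-x)\ge0$ for all $x$. We call $f$ *supercoercive* if $f(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$; every function with bounded domain is supercoercive. "Lipschitz" always means finite and Lipschitz on the whole space. A *subgradient at the origin* is a vector $\zeta$ such that $f\ge f(0)+\langle\zeta,\cdot\rangle$, where $f(0)$ is required to be finite. The indicator function $\delta_D$ equals $0$ on $D$ and $+\infty$ elsewhere. A *plane* is a two-dimensional linear subspace.

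**Proposition 2.1.**

(a) *If $\kappa^0(f)<+\infty$, then $f$ is CAL.*

(b) *Neither $\kappa$ nor $\kappa^0$ increases when $f$ is restricted to a linear subspace, or when the indicator function of a closed convex set is added to $f$.*

(c) *If $n\ge2$ and $x^0\ne0$, every $h\in\mathcal H^0_{n-1}(x^0)$ is affine on some plane containing $x^0$.*

(d) *If $k\ge2$ and $h\in\mathcal H_{k-1}$, every $(k-1)$-dimensional subspace contains a vector $v\ne0$ such that $h(x+\theta v)\ge h(x)$ for all $x$ and all $\theta\ge0$.*

*Proof.* (a) Let $x\neq0$. The function $\varphi(t)=f(tx)$ is lower semicontinuous. Let $\bar\varphi$ be the supremum of its affine minorants. For $t\ne0$ the members of $\mathcal H_k^0(tx)$ are affine on $\mathbb Rx$, so $\bar\varphi(t)=\varphi(t)$. If $\varphi$ is infinite at all $t\neq 0$, it is convex. If $\varphi(t_1)<+\infty$ for some $t_1\ne0$, then $\varphi(0)\le\liminf_{\theta\to0^+}\bar\varphi(\theta t_1)\le\bar\varphi(0)$, whence $\varphi=\bar\varphi$.

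(b) Both classes of minorants are preserved by restriction and by addition of affine functions. The indicator function of a closed convex set is a supremum of affine functions.

(c) Equality of the $n-1$ pieces is a system of $n-2$ homogeneous linear equations, and $x^0$ solves it.

(d) Take $v\ne0$ in the subspace on which $k-2$ of the pieces vanish, and choose its sign so that the remaining piece is nonnegative. □

It is convenient to work with a slightly larger class of minorants. For a nonempty compact convex set $Q\subset\mathbb R^n$ and $\gamma\in\mathbb R$ consider

$$h(x)=\gamma+\min_{a\in Q}\langle a,x\rangle . \tag{2.1}$$

For $\gamma=0$ these are the functions used in Demyanov's lower exhausters [3]. We call $\dim Q$ the *rank* of $h$. Affine functions have rank $0$, and members of $\mathcal H_k$ have rank at most $k-1$.

## 3 From $\mathcal H_k$-convexity to $\mathcal H_m^0$-convexity

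**Theorem 3.1.** *Let $f:\mathbb R^n\to\mathbb R_{+\infty}$ be CAL and $\mathcal H_k$-convex.*

(a) *If $f$ has a subgradient at the origin, then $f$ is $\mathcal H_k^0$-convex. Here the CAL hypothesis may be omitted.*

(b) *If $f$ is Lipschitz, or if $f$ is supercoercive and $f(0)<+\infty$, then $f$ is $\mathcal H^0_{2k-1}$-convex.*

(c) *If $f$ is supercoercive, then $f$ is $\mathcal H^0_{3k-2}$-convex.*

(d) *If $f(0)<+\infty$, then $f$ is $\mathcal H^0_{3k-2}$-convex at every $x^0\ne0$ for which $t\mapsto f(tx^0)$ is not a real-valued affine function.*

The proof rests on three propositions. The first produces tied minorants. Its averaging step is an elementary case of the theorem of Fan, Glicksberg and Hoffman [4], and its middle step is a geometric form of Fourier–Motzkin elimination. Its last step, enclosing a convex set in a simplex, is also used in [6].

**Proposition 3.2.** *Let $x^0\ne0$, and let $h_1,\dots,h_N$ be functions of the form* (2.1) *whose ranks have sum at most $d$. Suppose that $\psi:\mathbb R\to\mathbb R$ is affine and*

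$$\psi(t)\le\max_j h_j(tx^0)\quad\text{for all }t\in\mathbb R. \tag{3.1}$$

*Then there exists $h\in\mathcal H^0_{d+1}(x^0)$ such that $h\le\max_jh_j$ on $\mathbb R^n$ and $h(tx^0)=\psi(t)$ for all $t$.*

*Proof.* Let $Q_j$ be the set defining $h_j$, and let $\psi(t)=\gamma+\sigma t$. For $t\ge0$ write $h_j(tx^0)-\psi(t)=u_j+v_jt$.

The convex hull of the points $(u_j,v_j)$ meets the closed positive quadrant. Otherwise strong separation gives $\xi,\eta\ge0$ with $\xi u_j+\eta v_j<0$ for all $j$. After a small perturbation $\xi>0$, and then (3.1) fails at $t=\eta/\xi$.

Hence some convex combination $h_+$ of the $h_j$ satisfies $h_+(tx^0)\ge\psi(t)$ for $t\ge0$. In the same way some convex combination $h_-$ satisfies $h_-(tx^0)\ge\psi(t)$ for $t\le0$. These functions have the form (2.1), with constants $\gamma_\pm$ and with sets $Q_\pm$ which are the corresponding Minkowski combinations of the $Q_j$. The two inequalities give

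$$\gamma_\pm\ge\gamma,\qquad \langle b,x^0\rangle\le\sigma\le\langle a,x^0\rangle\quad(a\in Q_+,\ b\in Q_-). \tag{3.2}$$

Let $V$ be the sum of the linear subspaces parallel to the affine hulls of the $Q_j$. Then $\dim V\le d$, and each of $Q_+$, $Q_-$ lies in a translate of $V$. So the affine hull of $Q_+\cup Q_-$ has dimension at most $d+1$.

Consider the hyperplane $\Pi=\{a\mid\langle a,x^0\rangle=\sigma\}$. If $Q_+\subset\Pi$, put $Q=Q_+$. Otherwise put $Q=\Pi\cap\operatorname{conv}(Q_+\cup Q_-)$. In the second case $\Pi$ does not contain the affine hull of $Q_+\cup Q_-$. Thus in both cases $Q$ is a compact convex subset of $\Pi$ with $\dim Q\le d$. By (3.2), it meets every segment joining a point of $Q_+$ to a point of $Q_-$.

Choose $l^1,\dots,l^{d+1}\in\Pi$ whose convex hull contains $Q$, and put $h(x)=\gamma+\min_i\langle l^i,x\rangle$. Then $h\in\mathcal H^0_{d+1}(x^0)$ and $h(tx^0)=\psi(t)$. Given $x$, let $a\in Q_+$ and $b\in Q_-$ minimize $\langle\cdot,x\rangle$ on these sets. Since $[a,b]$ meets $Q$,

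$$h(x)\le\gamma+\max(\langle a,x\rangle,\langle b,x\rangle)\le\max(h_+(x),h_-(x))\le\max_jh_j(x).\qquad\square$$

For $x^0\neq0$ a member of $\mathcal H_m^0(x^0)$ has rank at most $n-1$. So the case $N=1$ recovers Theorem 3.7 of [6]:

$$\text{if $f$ is $\mathcal H_m^0$-convex at $x^0\ne0$ for some $m$, then it is $\mathcal H_n^0$-convex at $x^0$.} \tag{3.3}$$

Proposition 3.2 reduces our problem to one variable. For the rest of this section let $f$ be $\mathcal H_k$-convex. Fix $x^0\ne0$ and a real number $c<f(x^0)$, and put

$$\varphi(t)=f(tx^0),\qquad S=\operatorname{supp}(f,\mathcal H_k).$$

For $h$ of the form (2.1) write $\hat h(t)=h(tx^0)$. Define the numbers $\gamma(h),\alpha(h),\beta(h)$ by

$$\hat h(t)=\begin{cases}\gamma(h)+\alpha(h)\,t,&t\ge0,\\ \gamma(h)+\beta(h)\,t,&t\le0.\end{cases}$$

We say that minorants $h_1,\dots,h_N$ of $f$ of the form (2.1) *reach $c$* if (3.1) holds for some affine $\psi$ with $\psi(1)>c$. In that case, if their ranks have sum at most $d$, Proposition 3.2 gives $h\in\operatorname{supp}(f,\mathcal H^0_{d+1}(x^0))$ with $h(x^0)>c$.

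We need two observations. First, $f$ has a continuous minorant. So if $f$ is supercoercive, then $f-\langle a,\cdot\rangle$ is bounded below for every $a$. In this case $S$ contains affine functions with any prescribed slope along $x^0$.

Second, let $\varphi(0)<+\infty$, and let $h^+,h^-\in S$ satisfy $\beta(h^-)\le\alpha(h^+)$. The function $\psi(t)=\min(\gamma(h^+),\gamma(h^-))+\alpha(h^+)t$ lies below $\hat h^+$ for $t\ge0$ and below $\hat h^-$ for $t\le0$. Since $\gamma(h^\pm)\le\varphi(0)$, it follows that $h^+,h^-$ reach $c$ whenever

$$\beta(h^-)\le\alpha(h^+)\qquad\text{and}\qquad \hat h^+(1)-\big(\varphi(0)-\gamma(h^-)\big)>c. \tag{3.4}$$

**Proposition 3.3.** *If $f$ is CAL and supercoercive, and $f(0)=+\infty$, then three members of $S$ reach $c$.*

*Proof.* Let $R$ be one of the half-lines $[0,+\infty)$, $(-\infty,0]$, and suppose that $\varphi=+\infty$ on $R$. We claim that for every affine $\psi$ there are $h_1,h_2\in S$ with $\psi\le\max(\hat h_1,\hat h_2)$ on $R$.

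The sets $\{t\in R\mid\hat h(t)>\psi(t)\}$, $h\in S$, are relatively open and cover $R$. As $\hat h-\psi$ is affine on $R$, each nonempty one is an interval which contains $0$ or is unbounded. Both kinds occur, the second because of the affine minorants of $f$. Since $R$ is connected, an interval of the first kind meets an interval of the second kind. These two intervals cover $R$, which proves the claim.

Since $\varphi$ is convex and $\varphi(0)=+\infty$, there are two cases.

$1^0$. $\varphi=+\infty$ on $(-\infty,0]$. Take $h\in S$ with $\hat h(1)>c$. Let $\psi$ be the affine function which agrees with $\hat h$ on $[0,+\infty)$, and apply the claim on $(-\infty,0]$.

$2^0$. $\varphi(t_0)<+\infty$ for some $t_0<0$, and $\varphi=+\infty$ on $[0,+\infty)$. Take $h\in S$ with $\hat h(0)>\max(c,\varphi(t_0))$, and let $\psi$ be the affine function which agrees with $\hat h$ on $(-\infty,0]$. Then $\psi(t_0)\le\varphi(t_0)<\psi(0)$. So $\psi$ is increasing and $\psi(1)>c$. Apply the claim on $[0,+\infty)$. □

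**Proposition 3.4.** *Let $f$ be CAL with $f(0)<+\infty$, and suppose that no two members of $S$ reach $c$. Then $\sigma_0:=\varphi(1)-\varphi(0)$ is finite, and there are sequences $h_\nu^+,h_\nu^-\in S$ such that*

$$\gamma(h^\pm_\nu)\to\varphi(0),\qquad\alpha(h_\nu^+)\to\sigma_0,\qquad\beta(h_\nu^-)\to\sigma_0. \tag{3.5}$$

*If moreover $h\in S$ satisfies $\alpha(h)>\sigma_0$ or $\beta(h)<\sigma_0$, then $h_\nu^+,h_\nu^-,h$ reach $c$ for all large $\nu$.*

*Proof.* We first exclude two cases.

$1^0$. Suppose that $\varphi(1)=+\infty$. Fix any $h^-\in S$. Every $h^+\in S$ satisfies $\alpha(h^+)\ge\hat h^+(1)-\varphi(0)$. So (3.4) holds when $\hat h^+(1)$ is large enough, a contradiction.

$2^0$. Suppose that $\varphi=+\infty$ on $(-\infty,0)$. Take $h^+\in S$ and $\varepsilon>0$ with $\hat h^+(1)-\varepsilon>c$, and put $\psi(t)=\gamma(h^+)+\alpha(h^+)t-\varepsilon$. By continuity, $\psi\le\hat h^+$ on $[-\rho,+\infty)$ for some $\rho>0$. Choose $h^-\in S$ with

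$$\hat h^-(-\rho)-\psi(-\rho)>\varphi(0)-\psi(0)>0 .$$

The function $\hat h^--\psi$ is affine on $(-\infty,0]$. It is positive at $-\rho$ and larger there than at $0$, so it is positive on $(-\infty,-\rho]$. Thus $h^+,h^-$ reach $c$, a contradiction.

Consequently the convex function $\varphi$ is finite at $1$ and at some negative point. In particular it is Lipschitz near $0$. Take small numbers $\rho=\rho_\nu\to0^+$, and choose $h_\nu^\pm\in S$ with

$$\hat h_\nu^+(1)>\varphi(1)-\rho,\qquad\hat h_\nu^-(-\rho)>\varphi(-\rho)-\rho^2 .$$

Then $\alpha(h_\nu^+)\ge\sigma_0-\rho$. Comparing $\hat h_\nu^-$ with $\varphi$ at $-2\rho$ and at $0$, and using convexity, we get

$$\frac{\varphi(-\rho)-\varphi(-2\rho)}{\rho}-\rho\ \le\ \beta(h_\nu^-)\ \le\ \frac{\varphi(0)-\varphi(-\rho)}{\rho}+\rho\ \le\ \sigma_0+\rho .$$

So the numbers $\beta(h_\nu^-)$ are bounded, and $\gamma(h_\nu^-)=\hat h_\nu^-(-\rho)+\rho\beta(h_\nu^-)\to\varphi(0)$. Therefore the second inequality in (3.4) holds for large $\nu$, and the first must fail. This gives

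$$\sigma_0-\rho\le\alpha(h_\nu^+)<\beta(h_\nu^-)\le\sigma_0+\rho .$$

Together with $\gamma(h_\nu^+)=\hat h_\nu^+(1)-\alpha(h_\nu^+)$, this proves (3.5).

Now let $h\in S$ and $\alpha(h)>\sigma_0$. Fix $\varepsilon>0$ with $\varphi(1)-\varepsilon>c$, and put $\psi_\nu(t)=\varphi(0)-\varepsilon+\beta(h_\nu^-)t$. For large $\nu$ we have $\psi_\nu(1)>c$ and $\psi_\nu\le\hat h_\nu^-$ on $(-\infty,0]$. Since $\beta(h_\nu^-)\to\sigma_0<\alpha(h)$, there is a fixed $T>0$ such that $\psi_\nu\le\hat h$ on $[T,+\infty)$ for all large $\nu$. Finally, $\hat h_\nu^+-\psi_\nu\to\varepsilon$ uniformly on $[0,T]$. So the three minorants reach $c$.

If $\beta(h)<\sigma_0$, use $\psi_\nu(t)=\varphi(0)-\varepsilon+\alpha(h_\nu^+)t$ and interchange the two half-lines. □

*Proof of Theorem 3.1.* At the origin there is nothing to prove, because $\mathcal H_k^0(0)=\mathcal H_k$. Let $x^0\ne0$ and $c<f(x^0)$. We have to reach $c$ with total rank at most $k-1$ in (a), at most $2k-2$ in (b), and at most $3k-3$ in (c) and (d).

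(a) Let $\zeta$ be a subgradient at the origin. The minorant $h^-=f(0)+\langle\zeta,\cdot\rangle$ has rank $0$. If $h^-(x^0)>c$, it reaches $c$ alone. Otherwise take $h^+\in S$ with $h^+(x^0)>c$. Then $\alpha(h^+)>c-f(0)\ge\beta(h^-)$, and (3.4) holds.

(b) If two members of $S$ reach $c$, we are done. Otherwise Proposition 3.4 applies. When $f$ is supercoercive, take for $h$ in that proposition an affine minorant with $\alpha(h)>\sigma_0$. It adds nothing to the total rank.

Now let $f$ be Lipschitz with constant $\Lambda$, and let $B$ be the closed ball of radius $\Lambda$ about the origin. We claim that if a function $h$ of the form (2.1) is a minorant of $f$, then $Q\cap B\ne\emptyset$, and replacing $Q$ by $Q\cap B$ gives again a minorant. (This is the Pasch–Hausdorff regularization; see [8].)

Indeed, fix $x$. The finite concave function $h$ lies below the finite convex function $w\mapsto f(x)+\Lambda\|w-x\|$. By separation there are $a\in\mathbb R^n$ and $b\in\mathbb R$ with

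$$h(w)\le\langle a,w\rangle+b\le f(x)+\Lambda\|w-x\|\qquad(w\in\mathbb R^n).$$

The left inequality gives $a\in Q$ and $b\ge\gamma$. The right one then gives $a\in B$ and $\gamma+\langle a,x\rangle\le f(x)$. This proves the claim.

Apply this replacement to the functions $h_\nu^\pm$. It does not decrease their values, change their constants, or increase their ranks. By the Blaschke selection theorem, along a subsequence the new sets converge to compact convex sets, and these have dimension at most $k-1$. The limit functions $h^\pm$ are minorants of $f$. By (3.5), the affine function $\varphi(0)+\sigma_0t$ lies below $\hat h^+$ for $t\ge0$ and below $\hat h^-$ for $t\le0$. Its value at $1$ is $\varphi(1)>c$, so $h^+,h^-$ reach $c$.

(c) This follows from (b) if $f(0)<+\infty$, and from Proposition 3.3 otherwise.

(d) Again we may assume that Proposition 3.4 applies. Passing to the limit with (3.5) gives $\varphi(t)\ge\varphi(0)+\sigma_0t$ for all $t$. Since $\varphi$ is not affine, the inequality is strict at some $t_1\ne0$. Take $h\in S$ with $\hat h(t_1)>\varphi(0)+\sigma_0t_1$. As $\gamma(h)\le\varphi(0)$, we have $\alpha(h)>\sigma_0$ if $t_1>0$, and $\beta(h)<\sigma_0$ if $t_1<0$. By Proposition 3.4, three members of $S$ reach $c$. □

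## 4 Exactness of the Estimates

In the two examples below $k\ge2$. Points are written as $x=(t,y)$ with $t\in\mathbb R$, and $e=(1,0)$. The vector $y$ consists of blocks $q\in\mathbb R^k$ and $r\in\mathbb R^{k-2}$, and in the second example also of a block $p\in\mathbb R^{k-1}$. Put

$$\mu(r)=\max(r_1,\dots,r_{k-2},\,-r_1-\dots-r_{k-2}).$$

This is a nonnegative maximum of $k-1$ linear functions. For $k=2$ the block $r$ is absent and $\mu=0$.

Let $K=\{x\mid\|x\|_\infty\le4k\}$. Let $Y_0$ be the $(k-1)$-dimensional space of those $y$ for which $\sum_jq_j=0$ and the other blocks vanish. By $E$ we denote an arbitrary linear subspace containing $\mathbb R\times Y_0$.

**Example 4.1.** On $\mathbb R^{2k-1}$, with $y=(q,r)$, define the piecewise linear PH function

$$f(t,y)=\max\Big\{-|t|,\ \ \min\big(t,\|y\|_\infty-t\big),\ \ \min\big(0,t-3\mu(r)\big),\ \ -3t-\max_jq_j\Big\}.$$

Let $g$ be the restriction to $E$ of either $f$ or $f+\delta_K$. Then $g$ is CAL, $\kappa(g)=k$ and $\kappa^0(g)\ge\dim E$.

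*Proof.* The second term is the maximum of the functions $\min(t,\pm y_i-t)$. Each of the other terms is a minimum of at most $k$ linear functions. Hence $\kappa(g)\le k$ by Proposition 2.1(b).

Let $h\in\operatorname{supp}(g,\mathcal H_{k-1})$. By Proposition 2.1(d) there is $y\in Y_0$ with $\max_jq_j=4$ and $h(-1,0)\le h(-1,y)$. The point $(-1,y)$ lies in $K$ and $f(-1,y)=-1$. So $h(-1,0)\le-1$, whereas $g(-1,0)=3$. Thus $\kappa(g)=k$.

To see that $f$, and hence $g$, is CAL, we check that $f(x)+f(-x)\ge0$. For $t=0$ this follows from the first term. For $x=(1,y)$ both values are at least $-1$. If $\|y\|_\infty\ge2$, the second term gives $f(x)\ge1$. If $\|y\|_\infty\le2$, the fourth term gives $f(-x)\ge1$.

Next we show that every plane $W$ containing $e$ has a point $z$ with $\|z\|_\infty\le4$ and $f(z)\le-\frac12$. The plane is spanned by $e$ and a vector $(0,y)\ne0$, and $y$ may be multiplied by any nonzero real number.

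$1^0$. If $\|r\|_\infty=\|y\|_\infty$, normalize so that $\max_ir_i=\|y\|_\infty=\frac12$. Then $f(1,y)=-\frac12$.

$2^0$. If $\|q\|_\infty=\|y\|_\infty$, normalize so that $\max_jq_j=\|y\|_\infty=4$. Then $f(-1,y)=-1$.

The function $f$ vanishes near $e$. So there is $\theta>0$, independent of $W$, such that the point $z'=e+\theta(e-z)$ lies in $K$ and $f(z')=0$. If $W\subset E$ and a minorant $h$ of $g$ is affine on $W$, then

$$h(e)=\frac{h(z')+\theta h(z)}{1+\theta}\le-\frac{\theta}{2(1+\theta)} .$$

Since $g(e)=0$, Proposition 2.1(c), applied in $E$, gives $\kappa^0(g)\ge\dim E$. □

The next example reflects case $1^0$ of Proposition 3.3. The sets $P_1,P_2,P_3$ correspond to the three minorants used there.

**Example 4.2.** In $\mathbb R^{3k-2}$, with $y=(p,q,r)$, consider the open sets

$$\begin{aligned}
P_1&=\{t<3,\ \ 5\mu(r)-t<\tfrac12\}, & P_4&=\{|t|<\tfrac12\},\\
P_2&=\{t>-2,\ \ t+\max\nolimits_ip_i<1\},\qquad & P_5&=\{0<t<3\|y\|_\infty\},\\
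P_3&=\{t+\max\nolimits_jq_j<-1\},
\end{aligned}$$

and the compact set $D=K\setminus(P_1\cup\dots\cup P_5)$. Let $g$ be the restriction of $\delta_D$ to $E$. Then $g$ is CAL, $\kappa(g)=k$ and $\kappa^0(g)\ge\dim E$.

*Proof.* Each of $P_1,P_2,P_4$ is given by at most $k$ strict affine inequalities which hold at the origin. Writing these as $1+\langle l,x\rangle>0$, we see that the set has the form $\{h>0\}$ with $h\in\mathcal H_k$. The same holds for $P_3$, with $h=\min_j(-t-q_j)-1$. The set $P_5$ is the union of the sets $\{\min(t,\pm3y_i-t)>0\}$, and the complement of $K$ is a union of open half-spaces. So $\delta_D$ is the supremum of all nonnegative multiples of finitely many members of $\mathcal H_k$, and $\kappa(g)\le k$.

Let $h\in\operatorname{supp}(g,\mathcal H_{k-1})$. By Proposition 2.1(d) there is $y\in Y_0$ with $\max_jq_j=1$ and $h(-2,0)\le h(-2,y)$. Since $(-2,y)\in D$, we get $h(-2,0)\le0$. But $(-2,0)\in P_3$, so $\kappa(g)=k$.

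Being $\mathcal H_k$-convex, $\delta_D$ is convex on each closed ray from the origin. To prove that it is CAL, it is enough to find on each line through the origin one such ray which misses $D$. A line in the hyperplane $t=0$ lies in $P_4$. Consider the line spanned by $(1,y)$. If $\|y\|_\infty>\frac13$, its positive ray lies in $P_4\cup P_5$. If $\|y\|_\infty\le\frac13$, the point $-\theta(1,y)$ lies in $P_2$ for $0\le\theta<2$ and in $P_3$ for $\theta\ge2$.

Observe that

$$(3,y)\in D\quad\text{whenever}\quad\|y\|_\infty\le1. \tag{4.1}$$

Let $W$ be the plane spanned by $e$ and $(0,y)\ne0$. After multiplying $y$ by a suitable nonzero number, we find a point $(t,y)\in D$ with $t\le2$ and $\|y\|_\infty\le4$, as follows.

$1^0$. If $\|r\|_\infty=\|y\|_\infty$, normalize so that $\max_ir_i=\|y\|_\infty=\frac12$, and take $t=2$. Then $5\mu(r)-t\ge\frac12$, $\ t+y_i\ge\frac32$ for all $i$, and $t>3\|y\|_\infty$. So the point lies in $D$.

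$2^0$. If $\|q\|_\infty\ge\frac14\|y\|_\infty$, normalize so that $\max_jq_j=\|q\|_\infty=1$, and take $t=-2$. The point is outside $P_2$ and $P_3$. It is outside $P_1,P_4,P_5$ because these sets lie in $\{t>-\frac12\}$.

$3^0$. Otherwise $\|p\|_\infty=\|y\|_\infty>4\|q\|_\infty$. Normalize so that $\max_ip_i=\|y\|_\infty=2$, and take $t=-\frac12$. Then $t+\max_ip_i=\frac32$ and $t+\max_jq_j>-1$. So the point is outside $P_2$ and $P_3$, and as before it is outside $P_1,P_4,P_5$.

By (4.1), the set $\operatorname{conv}(D\cap W)$ contains $(3,0)$ and also

$$\tfrac15(t,y)+\tfrac45\big(3,-\tfrac14y\big)=\big(\tfrac{t+12}5,\,0\big).$$

Hence it contains $x^0=(\frac{14}5,0)$. So every minorant of $g$ which is affine on a plane through $x^0$ is nonpositive at $x^0$. On the other hand $x^0\in P_1$, so $g(x^0)=+\infty$. Proposition 2.1(c) gives $\kappa^0(g)\ge\dim E$. □

**Theorem 4.3.** *Let $2\le k\le n$, and let $m$ be a positive integer or $+\infty$.*

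(a) *A Lipschitz CAL function $f$ on $\mathbb R^n$ with $\kappa(f)=k$ and $\kappa^0(f)=m$ exists if and only if $k\le m\le\min(n,2k-1)$. The same holds for CAL functions with a bounded domain containing the origin.*

(b) *A CAL function $f$ on $\mathbb R^n$ with bounded domain, $\kappa(f)=k$ and $\kappa^0(f)=m$ exists if and only if $k\le m\le\min(n,3k-2)$.*

*Proof. Necessity.* Always $k\le m$. Theorem 3.1 gives $m\le2k-1$ in (a) and $m\le3k-2$ in (b). By (3.3), $f$ is then $\mathcal H_n^0$-convex at all nonzero points. It is so at the origin too, because $k\le n$. Hence $m\le n$.

*Sufficiency.* Take a subspace $E$ of dimension $m$ in Example 4.1 for (a), and in Example 4.2 for (b). We obtain a function $g$ of the required class on $E\cong\mathbb R^m$, with $\kappa(g)=k$ and $\kappa^0(g)\ge m$. The necessity part, in dimension $m$, shows that $\kappa^0(g)=m$.

For $(x,w)\in\mathbb R^m\times\mathbb R^{n-m}$ put $f(x,w)=g(x)$ in the Lipschitz case, and $f(x,w)=g(x)+\delta_{\{0\}}(w)$ in the other cases. Then $f$ is CAL and belongs to the required class. A minorant of $g$ tied at $x^0$, regarded as a function of $(x,w)$, is tied at every $(x^0,w^0)$. Together with Proposition 2.1(b), this shows that $\kappa(f)=\kappa(g)$ and $\kappa^0(f)=\kappa^0(g)$. □

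Some hypothesis such as the Lipschitz condition is needed in Theorem 3.1(b). Example 4.2 of [6] is a continuous CAL function on $\mathbb R^2$ which at certain nonzero points is $\mathcal H_2$-convex but not $\mathcal H_2^0$-convex. By (3.3), it has $\kappa^0=+\infty$. One might still hope that $\kappa^0(f)$ is bounded in terms of $\kappa(f)$ whenever it is finite. This is false.

**Theorem 4.4.** *For every $n\ge3$ there is a continuous PH function $f:\mathbb R^n\to\mathbb R$ with $\kappa(f)=2$ and $\kappa^0(f)=n$.*

*Proof.* Write $x=(t,y)$ and $y=(s,z)\in\mathbb R\times\mathbb R^{n-2}$, and let $e=(1,0)$. Let $\lambda_j=1/j!$. Let $(a^j)_{j\ge1}$ be a sequence of unit vectors in $\mathbb R^{n-2}$ having every unit vector as a cluster point. Put

$$h_j(x)=\langle a^j,z\rangle-\lambda_{j+1}t-j\max(0,s-\lambda_jt),\qquad g(x)=2\|y\|-\max(0,t),$$

and $f=\max(g,\sup_jh_j)$. Each $h_j$ is a minimum of two linear functions, and $g$ is a supremum of such minima. So $f$ is PH, lower semicontinuous and $\mathcal H_2$-convex. It is finite because

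$$h_j(x)\le\|z\|-\lambda_{j+1}t . \tag{4.2}$$

We also have

$$f(x)\ge\|z\|\quad\text{if }s\le0. \tag{4.3}$$

For $t\le0$ this follows from $f\ge g$. For $t>0$ it follows from $\limsup_jh_j(x)=\|z\|$.

*Continuity.* Near a point with $s>0$ the functions $h_j$ tend to $-\infty$ uniformly. So $f$ is there a maximum of finitely many continuous functions. At a point $x$ with $s\le0$, use the continuity of $g,h_1,\dots,h_J$, and estimate the remaining $h_j$ by (4.2) and (4.3). This gives $\limsup_{x'\to x}f(x')\le f(x)+\lambda_J|t|$. Letting $J\to\infty$, we see that $f$ is also upper semicontinuous at $x$.

*The bound $\kappa^0(f)\le n$.* We claim that

$$f(x)\ge-\sqrt2\,\|y\|\quad\text{for all }x. \tag{4.4}$$

If $t\le0$ or $s\ge t$, then $g(x)\ge0$. If $s\le0$, use (4.3). If $0<s<t$, choose $j$ with $\lambda_{j+1}t\le s\le\lambda_jt$. Then $h_j(x)\ge-\|z\|-s\ge-\sqrt2\|y\|$. This proves (4.4).

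On the axis $y=0$ the functions $g$ and $h_j$ are nonpositive, so $f$ vanishes there. One of the points $\pm x$ has $t\le0$, and therefore

$$f(x)+f(-x)\ge(2-\sqrt2)\|y\| .$$

Thus $f$ is CAL, and the axis is the only line through the origin on which it is affine. Off the axis, $f$ is $\mathcal H_n^0$-convex by Theorem 3.1(d) and (3.3). At the nonzero points of the axis, apply Proposition 3.2 with $\psi=0$ to the minorant (4.4), which has rank $n-1$. At the origin, $\mathcal H_2$-convexity is enough.

*The bound $\kappa^0(f)\ge n$.* Suppose that $h\in\operatorname{supp}(f,\mathcal H^0_{n-1}(e))$, and put $\ell=h-h(0)$. By homogeneity $\ell\le f$. The pieces of $\ell$ have a common coefficient of $t$. It is zero, since $f$ vanishes on the axis. So $\ell=\ell(s,z)$. Letting $t\to+\infty$ in $\ell\le f$ and using (4.2), we get

$$\ell(s,z)\le\|z\|\quad\text{for all }(s,z). \tag{4.5}$$

Now fix $z$ and consider the points $x^j=\big(1/(2\lambda_{j+1}),\,1,\,z\big)$. We have $g(x^j)\to-\infty$, and

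$$h_j(x^j)\le\langle a^j,z\rangle-\tfrac12,\qquad h_i(x^j)\le\|z\|-\tfrac{j+1}2\quad(i\ne j).$$

The last estimate comes from the second term of $h_i$ when $i<j$, and from its third term when $i>j$. Hence

$$\ell(1,z)\le\liminf_jf(x^j)\le-\|z\|-\tfrac12 .$$

By homogeneity and continuity,

$$\ell(s,z)\le-\|z\|-\tfrac s2\quad\text{for }s\ge0. \tag{4.6}$$

From (4.5) and (4.6), the sum $\ell(y)+\ell(-y)$ is at most $-|s|/2$ if $s\ne0$, and at most $-2\|z\|$ if $s=0$. So it is negative for every $y\ne0$. Therefore $h$ is affine on no plane containing $e$, contrary to Proposition 2.1(c).

Thus $\kappa^0(f)=n$. In particular $\kappa(f)\ne1$, so $\kappa(f)=2$. □

## 5 Comments

Theorem 3.1(a) shows that the two global notions of convexity can differ only for functions with no subgradient at the origin. They coincide for functions which attain a finite minimum there. They also coincide for functions differentiable at the origin, since an $\mathcal H_k$-convex function is convex along rays and its gradient at the origin is then a subgradient. For all these functions and $k\le n$, the criterion of [6, Theorem 3.1], imposed at every point, characterizes $\mathcal H_k$-convexity itself. For Lipschitz CAL functions $\kappa^0$ determines a finite $\kappa$ within a factor of two, and for CAL functions with bounded domain within a factor of three. By Theorem 4.3, neither factor can be lowered uniformly in $k$ and $n$.

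For indicator functions, Theorem 3.1(c) is a separation statement. Let $D$ be a compact set which meets every line through the origin in a convex set. Suppose that its complement is a union of polyhedra $\{h>0\}$ with $h\in\mathcal H_k$. Then each $x\notin D$ lies in a linear subspace $L$ of codimension at most $3k-3$ such that $x\notin\operatorname{conv}(D\cap L)$. One takes for $L$ the subspace on which the pieces of a tied minorant, positive at $x$, agree. Example 4.2 shows that this codimension cannot be reduced.

The hypothesis $f(0)<+\infty$ in Theorem 3.1(d) cannot be dropped. The function

$$f(x_1,x_2)=\sup_{j\ge0}\big(-|x_1|+j(1-x_2)\big)$$

equals $-|x_1|$ for $x_2\ge1$ and $+\infty$ elsewhere. It is CAL and $\mathcal H_2$-convex. It has no minorant tied at $(1,0)$, since such a minorant would be affine in $x_1$.

Finally, our example attaining $3k-2$ is infinite at the origin. It proves exactness in part (c) of Theorem 3.1, but not in part (d). We have not determined the best constant in (d).
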